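# Sharp gain limits for physical parameter recovery by orthogonal model augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal-by-construction augmentation recovers the parameters of a physics-based model when the unmodeled term is orthogonal to the baseline regressors on the training data. This paper determines how large that term may be for such data to be guaranteed to exist. We consider square ARX baselines with a single, invertible input term. The unmodeled term is an even, $\gamma$-Lipschitz function of the previous output that vanishes at the origin, and the designer of the experiment may know the system. Without noise, a finite rest-to-rest experiment gives exact recovery if $\gamma<1/\sqrt2$. With i.i.d. symmetric noise of finite variance, a finite-power feedback experiment gives consistency if $\gamma<1/\sqrt2$ for one output, and if $\gamma<1/2$ for several outputs. All three constants are optimal. For open-loop experiments, no positive gain bound suffices for all noise laws. The counterexamples can be taken contractive, and they satisfy the orthogonality criterion on every bounded symmetric domain.

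## 1. Introduction

Model augmentation completes a first-principles *baseline* model with a learning component. Its appeal is that the baseline parameters keep their physical meaning. When both parts are estimated together, however, the learning component can imitate the baseline, and that meaning is lost.

Several remedies rely on orthogonality. It has been imposed through priors (Plumlee, 2017), through minimum-norm corrections (Yin et al., 2021), and through projection penalties (Kon et al., 2022; Györök et al., 2025a; Richter and Kilbertus, 2026). Györök et al. (2025b) build it into the parametrization and prove recovery of the true parameters. For a baseline regressor $\phi$ and an unmodeled term $\delta$, they distinguish a criterion on the operating domain from a condition on the data:

$$
\text{(a)}\ \int_{\mathbb X}\phi^\top(x)\delta(x)\,\mathrm dx=0,\qquad\quad \text{(b)}\ \sum_k\phi^\top(x_k)\delta(x_k)=0. \tag{1}
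$$

Their recovery and consistency theorems assume (1b), and leave its fulfillment to experiment design.

For static systems, this is the minimum-bias design problem of Box and Draper (1959). If $\phi$ is odd and $\delta$ is even, it suffices to apply an input and then its negative. Related symmetric signals are used to separate even distortions in the frequency domain (Schoukens et al., 2016). Györök et al. (2025b) use this mirrored input, note that it is no longer exact once past outputs enter the regressor, and call for a more careful experiment. To our knowledge, whether such an experiment exists has not been settled. Sharp limits over all inputs are known for other tasks, such as stabilization under uncertainty (Xie and Guo, 2000; Peregudin and Dinh, 2026).

We answer the question for an *autoregressive with exogenous input* (ARX) baseline with one invertible input term and an even nonlinearity in the previous output, as specified in Assumption 1. Table 1 lists the critical Lipschitz constants. Below each entry, every such system has a successful experiment. Above it, some system has none.

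*Table 1. Critical gain of the unmodeled term.*

| Experiment and goal | One output | Several outputs |
|---|:-:|:-:|
| Noiseless, rest to rest; exact recovery | $1/\sqrt2$ | $1/\sqrt2$ |
| Noisy, feedback allowed; consistency | $1/\sqrt2$ | $1/2$ |
| Noisy, open loop; consistency | $0$ | $0$ |

The contributions are:

- A recursive version of mirroring, which yields successful experiments below the critical gains for every baseline order.
- Matching counterexamples, including a scalar system whose asymptotic bias exceeds a fixed constant in every admissible experiment.
- Open-loop counterexamples of arbitrarily small gain. They use triangular noise for one output and allow Gaussian noise for several.

The counterexamples do not contradict the theorems of Györök et al. (2025b). They show that the hypothesis (1b) can be unattainable although (1a) holds.

Sect. 2 states the problem and Sect. 3 introduces recursive mirroring. Sect. 4 proves the entries of Table 1. Sect. 5 gives two further examples, and Sect. 6 concludes.

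## 2. Problem statement

The data-generating system is

$$
y_k=\Theta^*x_k+\delta(y_{k-1})+e_k,\qquad x_k=\mathrm{vec}(y_{k-1},\dots,y_{k-n},u_k), \tag{2}
$$

for $k\ge1$. Here $u_k,y_k\in\mathbb R^m$, $n\ge1$, and $y_k=0$ for $k\le0$. All entries of $\Theta^*=[A_1\ \cdots\ A_n\ B]$ are estimated. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1.** The matrix $B$ is invertible. The map $\delta$ is even and $\gamma$-Lipschitz for some $\gamma>0$, with $\delta(0)=0$. The $e_k$ are i.i.d. with finite variance, and $e_k$ and $-e_k$ have the same law.

By evenness, (1a) holds on every bounded domain that is symmetric about the origin. Moreover, $\Theta^*$ is determined by the system, being the odd part of its right-hand side. If all $A_j=0$ and $\gamma<1$, the system is contractive.

Let $Y$, $\Phi$ and $F$ stack the outputs, the baseline regressors and the outputs of the learning component. Let $P$ be the orthogonal projector onto the range of $\Phi$. The loss of the orthogonal parametrization splits as

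$$
\|Y-\Phi\theta-(I-P)F\|^2=\|PY-\Phi\theta\|^2+\|(I-P)(Y-F)\|^2 .
$$

Hence, for any learning component, the baseline estimate solves

$$
(\hat\Theta_N-\Theta^*)G_N=C_N+\sum_{k=1}^Ne_kx_k^\top,\qquad G_N=\sum_{k=1}^Nx_kx_k^\top,\quad C_N=\sum_{k=1}^N\delta_kx_k^\top, \tag{3}
$$

where $\delta_k=\delta(y_{k-1})$. Condition (1b) reads $C_N=0$.

An additive model with unrestricted $F$ and a penalty on $\|F\|^2$ or $\|PF\|^2$ also gives (3), so our lower bounds apply to it. They do not cover variants that project on auxiliary data.

**Definition 2.** For $e\equiv0$, a *record* is an output sequence with finitely many nonzero terms. Its sums in (3), taken over all $k$, are denoted by $G(y)$ and $C(y)$.

In general, an *experiment* chooses $u_k$ measurable with respect to $\mathcal F_{k-1}=\sigma(\omega,e_1,\dots,e_{k-1})$, where $\omega$ is independent of the noise. It is *open loop* if $u$ depends only on $\omega$. It is *admissible* if, almost surely,

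$$
\sum_{k\le N}\|x_k\|^2=O(N),\qquad \|y_N\|^2=o(N).
$$

Since $B$ is invertible, each record is produced by a unique, finitely supported input. Records are thus the rest-to-rest experiments. All designs may depend on $\Theta^*$, $\delta$ and the noise law.

We write

$$
w_k=\Theta^*x_k,\qquad v_k=w_k+\delta_k,\qquad\text{so that}\quad y_k=v_k+e_k .
$$

The *target* $v_k$ can be assigned freely by the feedback

$$
u_k=B^{-1}\Big(v_k-\delta_k-\sum_{j=1}^nA_jy_{k-j}\Big). \tag{4}
$$

The vector $z_k=\mathrm{vec}(w_k,y_{k-1},\dots,y_{k-n})$ is an invertible linear image of $x_k$. The linear functionals of $C_N$ are therefore exactly the sums

$$
J=\sum_k\delta_k^\top\Big(L_0w_k+\sum_{j=1}^nL_jy_{k-j}\Big),\qquad L_0,\dots,L_n\in\mathbb R^{m\times m}. \tag{5}
$$

A superscript $(1)$ denotes a first component, and $t_k=y_k^{(1)}$. Asymptotic statements about random sums hold almost surely.

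We use the following *martingale law*: if the conditional variances of the first $N$ terms of a martingale difference sequence sum to $O(N)$, then these terms sum to $o(N)$. It follows from Hall and Heyde (1980, Theorem 2.18) by localization and summation by parts.

**Lemma 3.** In an admissible experiment, $\sum_{k\le N}e_kx_k^\top=o(N)$, and

$$
\|\hat\Theta_N-\Theta^*\|\,\operatorname{tr}G_N\ge\|C_N\|-o(N). \tag{6}
$$

In particular, $\liminf\|\hat\Theta_N-\Theta^*\|>0$ whenever some functional (5) has $\liminf J/N>0$. Moreover, for $1\le\alpha\le2$,

$$
\sum_{k\le N}|t_{k-1}|^\alpha\ge N\,\mathbb E|e_1^{(1)}|^\alpha-o(N). \tag{7}
$$

*Proof.* The first claim is the martingale law. Then (3) gives (6), and $\operatorname{tr}G_N=O(N)$ gives its consequence. For (7), apply

$$
|v+e|^\alpha\ge|e|^\alpha+\alpha\operatorname{sign}(e)|e|^{\alpha-1}v
$$

to $v=v_k^{(1)}$ and $e=e_k^{(1)}$. The last term is a martingale difference by symmetry, and its sum is $o(N)$. The strong law and $|t_N|^\alpha=o(N)$ finish the proof. ∎

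## 3. Recursive mirroring

### 3.1 Failure of the mirrored input

With output feedback, opposite inputs do not produce opposite outputs.

**Example 4.** Let $y_k=u_k+\gamma|y_{k-1}|$ with $\gamma<1$, so that $\Theta^*=[0\ \ 1]$. Impulses of heights $-1$ and $c\ge0$ produce the outputs $(-1,\gamma,\gamma^2,\dots)$ and $c(1,\gamma,\gamma^2,\dots)$. Pooling both responses in (3) gives

$$
\hat\Theta=\Big[\ \gamma\,\frac{c^2+2\gamma^2-1}{1+c^2}\quad 1\ \Big].
$$

The mirrored choice $c=1$ leaves the error $\gamma^3$. The choice $c^2=1-2\gamma^2$ removes it, but is unavailable for $\gamma>1/\sqrt2$.

### 3.2 Balancing by repeated reflection

The example reflects a general mechanism. The outputs $a$ and $-a$ balance each other, but with $w_k=0$ both are followed by $\delta(a)$. Balancing these successors takes two copies of $-\delta(a)$. The next step takes four copies of $-\delta(\delta(a))$, and so on. At each step, the number of copies doubles and the energy of each copy is multiplied by at most $\gamma^2$.

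We use this idea in dual form, through a standard separation fact.

**Lemma 5.** Let $\mathcal S$ be a nonempty subset of a finite-dimensional space. Suppose that every linear functional that is nonnegative on $\mathcal S$ vanishes on $\mathcal S$. Then every element of $\operatorname{span}\mathcal S$ is a finite nonnegative combination of elements of $\mathcal S$.

*Proof.* Otherwise, the origin is a boundary point, within $\operatorname{span}\mathcal S$, of the convex cone generated by $\mathcal S$. A supporting functional at the origin contradicts the hypothesis. ∎

**Lemma 6.** Let Assumption 1 hold with $e\equiv0$ and $\gamma<1/\sqrt2$, and let $R>0$. If (5) is nonnegative on all records with $\max_k\|y_k\|\le R$, then it vanishes on them.

*Proof.* By truncation, $J\ge0$ also holds for geometrically decaying sequences in this ball. Let $\delta^i$ be the $i$-th iterate of $\delta$. For $\|a\|\le R$, let $p(a)$ be the value of $J$ on $(a,\delta(a),\delta^2(a),\dots)$. On this sequence, $\delta_1=0$ and $w_k=0$ for $k\ge2$. Therefore

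$$
p(a)=\sum_{j=1}^n\delta^j(a)^\top L_ja+p(\delta(a)),\qquad |p(a)|\le K\|a\|^2
$$

for a constant $K$. The sum is odd in $a$, so

$$
0\le p(a)\le p(a)+p(-a)=2p(\delta(a)).
$$

Iteration gives $p(a)\le K(2\gamma^2)^i\|a\|^2$ for every $i$. Hence $p\equiv0$.

Next, average $J$ over the two sequences $(\pm a,b,\delta(b),\delta^2(b),\dots)$, where $\|a\|,\|b\|\le R$. The terms that are odd in $a$ cancel. Since $p(b)=0$, this leaves

$$
\delta(a)^\top L_0\big(b-\delta(a)\big)\ge0 .
$$

As $\|\delta(a)\|<R$, the vector $b-\delta(a)$ can point in any direction. Thus $L_0^\top\delta(a)=0$ on the ball. The $L_0$ term in (5) disappears, so $J(-y)=-J(y)$. Both values are nonnegative, hence zero. ∎

## 4. Theoretical analysis

### 4.1 Recovery from noiseless data

Lemmas 5 and 6 balance records using real weights. A topological argument, in the spirit of Seymour and Zaslavsky (1984), replaces the weighted combination by a single record. The converse uses a storage function in the sense of Willems (1972).

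**Theorem 7 (Exact recovery).** Let Assumption 1 hold with $e\equiv0$, for any $m$, $n$ and $\Theta^*$.

(a) If $\gamma<1/\sqrt2$, every record can be continued, without increasing $\max_k\|y_k\|$, to a record with $C(y)=0$. In particular, some record has $G(y)\succ0$ and $\hat\Theta=\Theta^*$.

(b) If $\gamma\ge1/\sqrt2$ and $\delta(y)=(\gamma|y^{(1)}|,0,\dots,0)^\top$, then $\hat\Theta\ne\Theta^*$ for every record with $G(y)\succ0$.

*Proof.* (a) Fix $R>0$. Let $\mathcal S$ be the set of values $C(y)$ of records bounded by $R$, and let $\mathcal W$ be its span. Concatenating records with $n$ zeros between them shows that $\mathcal S$ is closed under addition.

By Lemmas 5 and 6, each vector of a basis of $\mathcal W$, and its negative, is a nonnegative combination of elements of $\mathcal S$. Splitting coordinates into positive and negative parts gives records $y^1,\dots,y^r$ and continuous functions $\lambda_i:\mathcal W\to[0,\infty)$ with

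$$
\sum_{i=1}^r\lambda_i(X)\,C(y^i)=X\qquad(X\in\mathcal W).
$$

For $\lambda\ge0$, define

$$
c_i(\lambda)=\lfloor\lambda\rfloor\,C(y^i)+C\big((\lambda-\lfloor\lambda\rfloor)y^i\big)\in\mathcal S .
$$

This function is continuous, also at the integers, and $c_i(\lambda)-\lambda C(y^i)$ is bounded. Hence

$$
\sum_ic_i(\lambda_i(X))=X+D(X)\in\mathcal S,
$$

where $D:\mathcal W\to\mathcal W$ is continuous and bounded. For each $X_0\in\mathcal W$, Brouwer's theorem gives a fixed point of $X\mapsto X_0-D(X)$. Thus $\mathcal S=\mathcal W$, and any record $y$ can be followed by one that contributes $-C(y)$.

For the last claim, start with $m$ well-separated output spikes along a basis of $\mathbb R^m$. The resulting $z_k$ span $\mathbb R^{m(n+1)}$, so $G\succ0$, and continuation preserves this.

(b) Put $d_k=\gamma|t_{k-1}|$ and $V(t)=\max(t,0)^2=(t^2+t|t|)/2$. We keep the noise in the formulas for later use. Convexity gives

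$$
V(t_k)\ge d_k^2+2d_k\big(w_k^{(1)}+e_k^{(1)}\big).
$$

Since $d_kt_{k-1}/(2\gamma)=V(t_{k-1})-t_{k-1}^2/2$, it follows that

$$
d_k\Big(\frac{t_{k-1}}{2\gamma}-2w_k^{(1)}\Big)\ge\Big(\gamma^2-\frac12\Big)t_{k-1}^2+V(t_{k-1})-V(t_k)+2d_ke_k^{(1)}. \tag{8}
$$

The inequality is strict when $t_{k-1}\ne0=t_k$, which occurs in every record with $G\succ0$. Summing (8) with $e\equiv0$ shows that a functional (5) is positive. Hence $C(y)\ne0$, and (3) gives the claim. ∎

**Remark 8.** For $m=n=1$, evenness can be dropped in part (a), for records bounded by $R$, if $a\delta(a)$ takes both signs on $[-R,R]$. Indeed, $p(a)=L_1(a\delta(a)+\eta(a))$ with $|\eta(a)|\le\frac{\gamma^2}{1-\gamma^2}|a\delta(a)|$, so $p\ge0$ forces $L_1=0$. The sequences $(a,b,\delta(b),\dots)$ then force $L_0=0$.

### 4.2 Consistency under feedback

With noise, the designer controls only the targets. A *routine* is a list of targets $v_1,\dots,v_H$ with $H>n$, whose last $n$ entries are zero. Each $v_k$ is a bounded measurable function of $e_1,\dots,e_{k-1}$.

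A routine that follows another one starts from $n$ outputs that are pure noise. We therefore evaluate routines with $y_k=v_k+e_k$ for $1-n\le k\le H$, where $v_k=0$ for $k\le0$. Let $\bar C$, $\bar G$ and $\bar J$ be the expectations of the sums in (3) and (5) over $1\le k\le H$. Set

$$
\gamma^*(1)=1/\sqrt2,\qquad \gamma^*(m)=1/2\quad(m\ge2).
$$

**Lemma 9.** Let Assumption 1 hold with $\gamma<\gamma^*(m)$. If $\bar J\ge0$ for all routines, then $\bar J=0$ for all routines.

*Proof.* It suffices to show that $L_0^\top\delta\equiv0$. Then (5) is odd in $y$, and the routine with targets $-v_k(-e_1,\dots,-e_{k-1})$ has the opposite value of $\bar J$.

*Step 1: the doubling identity.* The function $\bar\delta(a)=\mathbb E\,\delta(a+e_1)$ is even and $\gamma$-Lipschitz. Let $a_\infty$ be its fixed point, and define

$$
s(b)=\sum_{j=1}^n\bar\delta^j(b)^\top L_jb,\qquad p(b)=\sum_{i\ge0}\big[s(\bar\delta^i(b))-s(a_\infty)\big].
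$$

The function $s$ is odd and locally Lipschitz. Hence $p$ is well defined and locally bounded, and

$$
p(b)+p(-b)=2p(\bar\delta(b))-2s(a_\infty). \tag{9}
$$

*Step 2: a test inequality.* Let $\mathcal E\subseteq\mathbb R^m$ be a Borel set, $q=\mathbb P(e_1\in\mathcal E)$, and $D_a=\delta(a+e_1)$. We claim that

$$
0\le\mathbb E\big[\mathbf 1_{\{e_1\in\mathcal E\}}D_a\big]^\top L_0b-\mathbb E\big[D_a^\top L_0D_a\big]+q\,p(b)+K\log(2+\|b\|), \tag{10}
$$

with $K$ independent of $a$, $b$ and $\mathcal E$.

Put $b_i=\bar\delta^i(b)$ and $T=n+\lceil\log(2+\|b\|)/\log(1/\gamma)\rceil$. The $b_i$ with $i\ge T-n$ are bounded uniformly in $b$. For a sign $\varsigma=\pm1$, consider the routine with $v_1=\varsigma a$ that continues as follows:

- If $\varsigma e_1\in\mathcal E$, use the targets $b_0,\dots,b_T$ and then $n$ zeros.
- Otherwise, use zeros for the same duration.

Average $\bar J$ over a fair random sign $\varsigma$. The variable $\varsigma e_1$ has the noise law and is independent of $\varsigma$. By evenness, all terms containing $v_1$ or $y_1$ outside the argument of $\delta$ have mean zero, and we delete them.

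The term $k=1$ now contributes $O(1)$. The term $k=2$ contributes exactly the first two terms of (10), since the initial outputs are centered and independent of $e_1$.

For $k\ge3$, condition on $\varsigma e_1$, which fixes the later targets. The variable $\xi_k=\delta_k-\bar\delta(v_{k-1})$ is centered, depends only on $e_{k-1}$, and satisfies $\mathbb E\|\xi_k\|^2\le\gamma^2\mathbb E\|e_1\|^2$. The $k$-th term therefore has conditional mean

$$
\bar\delta(v_{k-1})^\top\Big[L_0\big(v_k-\bar\delta(v_{k-1})\big)+\sum_{j=1}^{\min(n,k-2)}L_jv_{k-j}\Big]+\mathbb E\big[\xi_k^\top(L_1e_{k-1}-L_0\xi_k)\big].
$$

The last expectation is uniformly bounded. If $\varsigma e_1\notin\mathcal E$, these means sum to $O(T)$. If $\varsigma e_1\in\mathcal E$, then $v_k=\bar\delta(v_{k-1})$ for $3\le k\le T+2$, and the last $n$ terms are bounded. Grouping the products by the earlier target, the sum is

$$
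\sum_{i=0}^{T-n}s(b_i)+O(T)=p(b)+O(T).
$$

This proves (10).

*Step 3: growth of $p$.* Fix $c\in\mathbb R^m$ and a point $e^\circ$ in the support of the noise. Take $a=c-e^\circ$, and let $\mathcal E$ be the ball of radius $\eta$ about $e^\circ$. Then $q>0$, and $\|D_a-\delta(c)\|\le\gamma\eta$ when $e_1\in\mathcal E$. Divide (10) by $q\|b\|$, let $\|b\|\to\infty$, and then let $\eta\to0$. This yields

$$
p(b)+\delta(c)^\top L_0b\ge-o(\|b\|)\qquad\text{for each fixed }c. \tag{11}
$$

With $c=0$, we get $p(-b)\ge-o(\|b\|)$. Hence (9) gives $p(b)\le2p(\bar\delta(b))+o(\|b\|)$. Writing $M(r)=\sup_{\|b\|\le r}\max(p(b),0)$, we obtain

$$
M(r)\le2M(\rho r)+o(r) \tag{12}
$$

for every $\rho>\gamma$. If $\bar\delta$ is bounded, (12) holds for every $\rho>0$.

Suppose that (12) holds with $2\rho^\alpha<1$, where $\alpha\in\{1,2\}$. Then $g(r)=M(r)/r^\alpha$ satisfies $g(r)\le2\rho^\alpha g(\rho r)+o(1)$. Iteration shows that $g$ is bounded for large $r$, and taking the upper limit gives $M(r)=o(r^\alpha)$.

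If $\gamma<1/2$, we conclude that $M(r)=o(r)$. Then (11) gives $\delta(c)^\top L_0b\ge-o(\|b\|)$ in every direction, so $L_0^\top\delta(c)=0$.

*Step 4: one output.* Let $m=1$, $\gamma<1/\sqrt2$ and $L_0\ne0$. Step 3 gives $M(r)=o(r^2)$. In (10), take $\mathcal E=\mathbb R$ and $b=(1-\operatorname{sign}L_0)\bar\delta(a)$. Since $\mathbb ED_a^2=\bar\delta(a)^2+O(1)$ uniformly in $a$,

$$
|L_0|\,\bar\delta(a)^2\le M\big(2|\bar\delta(a)|\big)+K'\log\big(2+2|\bar\delta(a)|\big).
$$

The right-hand side is subquadratic in $|\bar\delta(a)|$, so $\bar\delta$ is bounded. Thus (12) holds with $\rho=1/4$, and $M(r)=o(r)$. As in Step 3, $L_0\delta\equiv0$. ∎

**Theorem 10 (Consistency).** Let Assumption 1 hold with $\gamma<\gamma^*(m)$. Then there is an admissible feedback experiment for which, almost surely, $C_N/N\to0$, the matrix $G_N/N$ has a positive definite limit, and $\hat\Theta_N\to\Theta^*$. If the noise is bounded, so are the input and the output.

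*Proof.* Consider the $2m$ routines $(\pm a,0,\dots,0)$ of length $n+1$, with $a$ ranging over a basis. For $k=1,\dots,n+1$, the two values of $\mathbb Ez_k$ differ by $2a$ in the $k$-th block and agree elsewhere. The sum of the matrices $\bar G$ of these routines is therefore positive definite.

By Lemmas 5 and 9, the negative of the sum of their matrices $\bar C$ is a nonnegative combination of such matrices. Normalizing gives a probability distribution on finitely many routines, under which $\bar C$ has mean zero and $\bar G$ has a positive definite mean.

Draw routines independently from this distribution and run them consecutively using (4). From the second routine on, the data blocks are identically distributed and 1-dependent. They have bounded lengths and finite second moments. The strong law, applied to the even and odd blocks separately, gives admissibility and the limits of $C_N/N$ and $G_N/N$. Consistency follows from (3) and Lemma 3. The targets are bounded, which gives the last claim. ∎

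### 4.3 Lower bounds for all admissible experiments

Both values of $\gamma^*(m)$ are optimal, for every baseline and every nonzero noise law. With several outputs, one component of $\delta$ can drive the dynamics while a second, slowly growing component carries the bias.

**Theorem 11 (Unavoidable bias).** Fix $m$, $n$, $\Theta^*$ and a noise law as in Assumption 1, with coordinates ordered so that $\mathbb E|e_1^{(1)}|>0$. For every $\gamma>\gamma^*(m)$, there is a $\delta$ satisfying Assumption 1 such that every admissible experiment has

$$
\liminf_{N\to\infty}\|\hat\Theta_N-\Theta^*\|>0\qquad\text{almost surely.}
$$

For the system $y_k=u_k+\gamma|y_{k-1}|+e_k$ with $m=n=1$ and $1/\sqrt2<\gamma<1$, this lower limit is at least $(\gamma^2-\tfrac12)/11$.

*Proof.* *One output.* Take $\delta(y)=\gamma|y|$ and put $S_N=\sum_{k\le N}y_{k-1}^2$. Summing (8) gives a functional with

$$
J\ge(\gamma^2-\tfrac12)S_N-o(N).
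$$

By (7), $\liminf S_N/N>0$, so Lemma 3 applies.

For the explicit bound, the martingale law gives $S_N=\sum_{k\le N}v_k^2+N\mathbb Ee_1^2+o(N)$. Hence $\sum v_k^2\le S_N$ for large $N$. Since $u_k=v_k-\gamma|y_{k-1}|$, we get $\sum u_k^2\le4S_N$ and $\operatorname{tr}G_N\le5S_N$. The coefficient vector $(1/(2\gamma),-2)$ in (8) has norm at most $\sqrt{9/2}$. The bound follows from (6), because $5\sqrt{9/2}<11$.

*Several outputs.* Choose $\gamma_1$ with $1/2<\gamma_1<\min(\gamma,1)$. Then choose $\beta\in(0,1]$ so small that $\alpha=1+\beta$ satisfies

$$
c:=(\gamma_1^\alpha-\tfrac12)/\alpha>0 .
$$

Finally, choose $\tau>0$ with $3\tau^\alpha<c\,\mathbb E|e_1^{(1)}|^\alpha$. Let $\psi(t)=\min(\tau^{\beta-1}t,\,t^\beta)$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. Define

$$
V(t)=\int_0^t\psi(s)\,\mathrm ds,\qquad h(t)=\psi(\gamma_1|t|),\qquad \delta(y)=\big(\gamma_1|y^{(1)}|,\ \varepsilon h(y^{(1)}),\ 0,\dots,0\big)^\top .
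$$

The map $\delta$ is even, vanishes at zero, and is $\gamma$-Lipschitz for small $\varepsilon>0$. Since $\psi$ is nondecreasing, $V$ is convex. Its tangent at $\gamma_1|t_{k-1}|$ gives

$$
V(t_k)\ge V(\gamma_1|t_{k-1}|)+h(t_{k-1})\big(w_k^{(1)}+e_k^{(1)}\big). \tag{13}
$$

As $\psi(t)=t^\beta$ for $t\ge\tau$, we have

$$
0\le\max(t,0)^\alpha/\alpha-V(t)\le\tau^\alpha,\qquad \big|t\,h(t)-\gamma_1^\beta t|t|^\beta\big|\le2\tau^\alpha .
$$

Put $\kappa=1/(2\alpha\gamma_1^\beta)\le1$. Using $\max(t,0)^\alpha=(|t|^\alpha+t|t|^\beta)/2$, we find

$$
\kappa\,t\,h(t)+V(\gamma_1|t|)-V(t)\ge c|t|^\alpha-3\tau^\alpha. \tag{14}
$$

Combining (13) and (14) gives

$$
h(t_{k-1})\big(\kappa t_{k-1}-w_k^{(1)}\big)\ge c|t_{k-1}|^\alpha-3\tau^\alpha+V(t_{k-1})-V(t_k)+h(t_{k-1})e_k^{(1)} .
$$

The sum of the left-hand side is a functional $J$ of the form (5), because $\varepsilon h$ is a component of $\delta$. The storage and noise terms sum to $o(N)$. By (7),

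$$
\liminf J/N\ge c\,\mathbb E|e_1^{(1)}|^\alpha-3\tau^\alpha>0,
$$

and Lemma 3 applies. ∎

For $1/2<\gamma<1/\sqrt2$, Theorem 7 recovers the parameters of the second system exactly when the noise is removed. In this range, the obstruction is caused by the noise.

### 4.4 Comparison with open-loop experiments

The consistency theorem of Györök et al. (2025b) takes the input to be independent of the noise. Under this restriction, no bound on the gain alone is sufficient. Part (a) below uses a property of triangular noise known from dither theory (Wannamaker et al., 2000).

**Theorem 12 (Open-loop bias).** Let $\gamma>0$, and consider either of the following settings within Assumption 1.

(a) The values $m$, $n$ and $\Theta^*$ are arbitrary. The noise components are independent, each with the triangular density $\max(1-|t|,0)$.

(b) We have $m\ge2$, $B=I$ and all $A_j=0$. The law of $e_1^{(1)}$ has no atoms, as for nondegenerate Gaussian noise.

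Then there is a $\delta$ satisfying Assumption 1 for which every admissible open-loop experiment has $\liminf\|\hat\Theta_N-\Theta^*\|>0$ almost surely.

*Proof.* (a) Let $\delta^{(1)}(y)=\varepsilon(1-\cos2\pi y^{(1)})$ with $\varepsilon=\gamma/(2\pi)$, and let the other components vanish. The triangular law has characteristic function $(\sin(s/2)/(s/2))^2$, which has a double zero at $s=2\pi$. Thus, for every real $v$,

$$
\mathbb E\cos2\pi(v+e_1^{(1)})=0,\qquad \mathbb E\big[e_1\cos2\pi(v+e_1^{(1)})\big]=0 .
$$

In open loop, $x_k-\mathrm{vec}(e_{k-1},0,\dots,0)$ is $\mathcal F_{k-2}$-measurable for $k\ge2$. Hence $\delta_k^{(1)}-\varepsilon$ and $(\delta_k^{(1)}-\varepsilon)x_k$ are martingale differences, and their sums are $o(N)$. It follows that

$$
\sum_{k\le N}\delta_k^{(1)}\big(t_{k-1}-w_k^{(1)}\big)=\varepsilon\sum_{k\le N}\big(t_{k-1}-t_k+\delta_k^{(1)}+e_k^{(1)}\big)+o(N)=\varepsilon^2N+o(N).
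$$

Lemma 3 applies.

(b) Fix $0<\gamma_1<\min(\gamma,1)$. For $\tau>0$, let $h(t)=\min(|t|/\tau,1)$ and

$$
\delta(y)=\big(\gamma_1|y^{(1)}|,\ \varepsilon h(y^{(1)}),\ 0,\dots,0\big)^\top,
$$

with $\varepsilon>0$ small enough to make $\delta$ $\gamma$-Lipschitz. Put $\mu=\mathbb E|e_1^{(1)}|$ and $Q_N=\sum_{k\le N}|t_{k-1}|$. By (7), $Q_N\ge\mu N-o(N)$. The system equation then gives

$$
\sum_{k\le N}\big(t_{k-1}-u_k^{(1)}\big)=\gamma_1Q_N+o(N),\qquad \sum_{k\le N}|u_k^{(1)}|\le3Q_N+o(N).
$$

Let $q=\sup_v\mathbb P(|v+e_1^{(1)}|<\tau)$. In open loop, the martingale law yields

$$
\sum_{k\le N}\big(1-h(t_{k-1})\big)|u_k^{(1)}|\le3qQ_N+o(N).
$$

Also $(1-h(t))|t|\le\tau$. Consequently,

$$
\sum_{k\le N}h(t_{k-1})\big(t_{k-1}-u_k^{(1)}\big)\ge(\gamma_1-3q)Q_N-\tau N-o(N).
$$

In the absence of atoms, $q\to0$ as $\tau\to0$. Choose $\tau$ with $(\gamma_1-3q)\mu>\tau$ and apply Lemma 3. ∎

## 5. Identification examples

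### 5.1 Academic example with two lags

The restriction of $\delta$ to one lag cannot simply be dropped. With a third-order baseline, consider

$$
y_k=u_k+\delta_k+e_k,\qquad \delta_k=\varepsilon\,y_{k-1}y_{k-2},\qquad \varepsilon\ne0,
$$

where the noise is i.i.d., symmetric and bounded, with variance $\sigma^2>0$. The unmodeled term is even, and its gain on any bounded set vanishes as $\varepsilon\to0$. The products $(y_k-y_{k-3})\delta_k$ telescope, so every input gives

$$
\sum_{k\le N}\delta_k(y_{k-3}-u_k)=\sum_{k\le N}\delta_k^2+\sum_{k\le N}\delta_ke_k-\varepsilon\,y_Ny_{N-1}y_{N-2}.
$$

Suppose that the signals are bounded. Since $\mathbb E[y_k^2\mid\mathcal F_{k-1}]\ge\sigma^2$, two applications of the martingale law give $\sum\delta_k^2\ge\varepsilon^2\sigma^4N-o(N)$. The other terms on the right are $o(N)$. By (3), no experiment with bounded signals is consistent, even with feedback.

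### 5.2 Physics-motivated example

Below the critical gain, orthogonality can still require strong excitation. Consider the Euler model of a mass $m_0$ with velocity $y_k$ and an unmodeled drag force $g$:

$$
y_k=y_{k-1}+\frac{T_{\mathrm s}}{m_0}\big(u_k-c_{\mathrm d}y_{k-1}+g(y_{k-1})\big).
$$

Let $g(0)=0$, and let $g$ be $L$-Lipschitz on an interval containing the velocities. It need not be even. Then $\delta=T_{\mathrm s}g/m_0$ has gain $\gamma=T_{\mathrm s}L/m_0$. A primitive $U$ of $\delta$ satisfies

$$
U(y_k)-U(y_{k-1})\ge\delta_k(y_k-y_{k-1})-\tfrac\gamma2(y_k-y_{k-1})^2 .
$$

On a record with $C(y)=0$, we have $\sum\delta_k(y_k-y_{k-1})=\sum\delta_k^2$. Summation therefore gives

$$
\sum_k\Big(m_0\frac{y_k-y_{k-1}}{T_{\mathrm s}}\Big)^2\ \ge\ \frac{2m_0}{T_{\mathrm s}L}\sum_kg(y_{k-1})^2 .
$$

In every such record, the root-mean-square inertial force is at least $\sqrt{2m_0/(T_{\mathrm s}L)}$ times the root-mean-square drag. This factor diverges as the sampling time decreases.

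## 6. Conclusion

For an ARX baseline with one invertible input term and an even nonlinearity in the previous output, we have found the exact gains up to which experiment design can guarantee parameter recovery by orthogonal augmentation. The critical gain is $1/\sqrt2$ without noise. With noise and feedback, it stays at $1/\sqrt2$ for one output and drops to $1/2$ for several. In open loop, its worst-case value over noise laws is zero. Beyond these values, a general guarantee requires further assumptions or a different estimator, for instance one that projects on auxiliary data.

The successful experiments constructed here use knowledge of the system. We have not determined whether one adaptive design works for all systems below the critical gain. The noisy endpoint cases $\gamma=\gamma^*(m)$, and the single-output open-loop limit under Gaussian noise, also remain open.
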